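# Path Lifts of Invertible Stochastic Switched Systems: an Exponential versus Square-Root Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The path lift of degree $R$ of a stochastic graph bounds the Lyapunov exponent of a randomly switched linear system by means of Lyapunov functions that remember the last $R$ transitions. We show that, on a strongly connected graph, the bounds obtained with quadratic norms converge to the exponent. If the matrices are invertible, only two behaviors are possible: the error is exponentially small in $R$, or it equals $(\kappa+o(1))/\sqrt R$, where $\kappa>0$ is the expected maximum of a Gaussian vector. Allowing arbitrary norms changes neither the alternative nor $\kappa$. The alternative is decided by spectral radii along the closed paths of a finite cover of the graph. We also exhibit planar positive systems on which the path lift converges exponentially, while the $K$-step lift with arbitrary norms has error of exact order $1/K$. For singular matrices, convergence can be arbitrarily slow.

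## 1 Introduction

Given $A_1,\dots,A_M\in\mathbb R^{n\times n}$, consider the switched system
$$x(k+1)=A_{\sigma(k)}x(k),\qquad k\in\mathbb N,$$
where $\sigma$ is the sequence of labels read by a random walk on a finite, strongly connected graph. Its almost sure growth rate is the top Lyapunov exponent $\lambda$, and $e^\lambda$ is called the *probabilistic spectral radius*. A negative upper bound on $\lambda$ certifies almost sure stability.

Della Rossa and Jungers [9] obtain such bounds from multiple Lyapunov functions on two expansions of the graph. The *step lift* groups $K$ transitions into one, and they prove that it is asymptotically exact. The *path lift* lets the Lyapunov function depend on the last $R$ transitions. For this lift they prove that the bounds are valid and monotone, but do not identify their limit. This leads to the question studied here: *how much memory does a Lyapunov norm need in order to certify the almost sure growth rate to a given accuracy?*

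For worst-case stability, path-dependent quadratic functions go back to [18], and they approximate the logarithm of the joint spectral radius with error $O(1/R)$ [1, 20]. For random switching, the closest quantitative results concern long products. Protasov and Jungers [22] prove an $O(1/K)$ error for i.i.d. nonnegative matrices having a positive product and no zero rows or columns. Determinant methods converge much faster for positive matrices [15, 21], but do not produce Lyapunov functions. Barycenters of Riemannian metrics give nearly optimal adapted norms for general cocycles [7, 16]. Schlag [23] found an alternative between order $1/K$ and exponential convergence for finite-scale exponents of certain cocycles. None of these works determines the error of the best norms with a given memory.

We first adapt the barycenter idea to show that the path lift with quadratic norms is asymptotically exact. Our main result, Theorem 2, states that for invertible matrices its error is
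$$\text{either}\quad O(e^{-cR})\qquad\text{or}\qquad \frac{\kappa+o(1)}{\sqrt R}\quad\text{with }\kappa>0 .$$
No positivity, irreducibility, aperiodicity or spectral gap is assumed. We identify $\kappa$, show that no other choice of norms improves it, and give an exact criterion for each case. The first case contains all invertible systems that are strongly irreducible or have a simple top exponent. Thus the order $1/R$ of the worst-case guarantee is never the true order for an invertible stochastic system.

Section 2 fixes the notation and recalls the results we use. Section 3 proves convergence, and Section 4 proves the dichotomy. Section 5 contains examples, including a comparison of the two lifts on the system studied in [9].

## 2 Preliminaries

We write $\|T\|$, $\|T\|_F$, $\rho(T)$ and $s_1(T)\ge s_2(T)\ge\cdots$ for the Euclidean operator norm, Frobenius norm, spectral radius and singular values of $T$. For norms $f,g$, we set $\|T\|_{f\to g}=\max_{x\neq0}g(Tx)/f(x)$. The letters $C,c$ denote positive constants that depend on the system and may change from line to line.

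### 2.1 Stochastic Graphs and their Lifts

A *stochastic graph* $\mathcal G=(S,E,p)$ is a finite directed multigraph with edge probabilities $p(e)>0$, summing to one over the edges leaving each node. Each edge carries a matrix $A_e\in\mathbb R^{n\times n}$. For a path $q=(e_1,\dots,e_k)$, put $A(q)=A_{e_k}\cdots A_{e_1}$ and $p(q)=p(e_1)\cdots p(e_k)$. The following assumption is in force throughout.

**Assumption 1.** The graph $\mathcal G$ is strongly connected.

Let $P$ be the transition matrix on $S$ and $\xi>0$ its invariant measure. Let $(e_t)_{t\in\mathbb Z}$ be the stationary walk, $a_t$ the ending node of $e_t$, and $\mathcal F_t=\sigma(e_s:s\le t)$. The symbols $\mathbb P_a,\mathbb E_a$ denote conditioning on $a_0=a$. Put
$$B_t=A_{e_t},\qquad B_{s,t}=B_t\cdots B_{s+1},\qquad \lambda=\lim_{N\to\infty}\tfrac1N\,\mathbb E\log\|B_{0,N}\|\in[-\infty,\infty).$$
By subadditivity, the limit is also an infimum.

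We denote by $\mathcal N$ the set of all norms on $\mathbb R^n$, and by $\mathcal Q$ the set of quadratic norms. We identify $X\succ0$ with the norm $\sqrt{x^\top X^{-1}x}$, so that
$$\|T\|_{X\to X'}\le w\iff TXT^\top\preceq w^2X'.\tag{1}$$

**Definition 1 (Lifts, [9]).** The *path lift* $\mathcal G_R$, $R\ge1$, has the paths of length $R$ as nodes. Each path of length $R+1$ is an edge from its prefix to its suffix, with the probability and the matrix of its last edge. A family of norms indexed by the nodes defines a *norm with memory $R$*, namely $f_t=f_{(e_{t-R+1},\dots,e_t)}$. For $\mathcal V\subset\mathcal N$, let $\lambda_{\mathcal V}(R)$ be the infimum of the numbers $\mu$ for which such a family exists in $\mathcal V$ with
$$\mathbb E[\log f_1(B_1x)\mid\mathcal F_0]\le\mu+\log f_0(x),\qquad\forall x\ne0.\tag{2}$$
The *step lift* bound $\lambda^{\rm step}_{\mathcal V}(K)$ is the infimum of the numbers $\mu$ for which there are $f_a\in\mathcal V$, $a\in S$, with
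$$\mathbb E_a\log f_{a_K}(B_{0,K}x)\le K\mu+\log f_a(x),\qquad\forall x\neq0,\ \forall a\in S.\tag{3}$$

In the notation of [9], these bounds are $\log\rho_{0,\mathcal V}(\mathcal A,\mathcal G_R)$ and $\frac1K\log\rho_{0,\mathcal V}(\mathcal A^K,\mathcal G^K)$.

### 2.2 Matrix Means and Random Products

The geometric mean $\mathfrak m(X_1,\dots,X_k)$ of positive definite matrices [2] is symmetric in its arguments and monotone. It commutes with invertible congruences and is homogeneous of degree $1/k$ in each argument. By (1),
$$\|T\|_{\mathfrak m(X_1,\dots,X_k)\to\mathfrak m(X'_1,\dots,X'_k)}\le\prod_{i=1}^k\|T\|_{X_i\to X_i'}^{1/k}\tag{4}$$
for invertible $T$, and hence for all $T$ by continuity.

A semigroup in $GL_d(\mathbb R)$ is *strongly irreducible* if it preserves no finite union of proper nonzero subspaces. Let $g_1,g_2,\dots$ be i.i.d. in $GL_d(\mathbb R)$ with $\mathbb E\log\max(\|g_1\|,\|g_1^{-1}\|)<\infty$. Suppose that their support generates a strongly irreducible semigroup. Its Zariski closure $H'$ is a group. Let $m$ be the least rank of a nonzero matrix in the Euclidean closure of $\mathbb RH'$. We use three classical facts.

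* **(F1)** For every $x\ne0$, $\frac1k\log|g_k\cdots g_1x|$ converges almost surely to the top exponent [8, Chapter III].
* **(F2)** The top exponent has multiplicity exactly $m$. This is proved in [14] (see also [8, Section III.6]) with the semigroup in place of $H'$. Passing to the Zariski closure does not change $m$ [12], [5, Chapter 6].
* **(F3)** In a suitable basis, $H'$ is closed under transposition [19].

Facts (F1) and (F2) also hold for a walk on a stochastic graph with invertible matrices, from any initial node, if the products along closed paths at one node form a strongly irreducible semigroup. Indeed, the products between successive returns to that node are i.i.d., and the return times are integrable.

## 3 Asymptotic Exactness of the Path Lift

It is convenient to compare (2) with a condition on operator norms. Define
$$\beta(R)=\inf\ \mathbb E\log\|B_1\|_{f_0\to f_1},$$
where the infimum is over quadratic norms with memory $R$.

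**Lemma 1.** *We have $\lambda_{\mathcal Q}(R)\le\beta(R)$. Moreover, there is a constant $c_n\ge0$, depending only on $n$, such that any norms satisfying (2) also satisfy*
$$\mathbb E\log\|B_{0,L}\|_{f_0\to f_L}\le L\mu+c_n,\qquad\forall L\ge1.\tag{5}$$

*Proof.* Let $f$ be a quadratic norm with memory $R$. Let $w$ be any real function on the edges of $\mathcal G_R$ with $w\ge\log\|B_1\|_{f_0\to f_1}$. Since $\mathcal G_R$ is strongly connected, the Poisson equation
$$h_0=\mathbb E[w+h_1\mid\mathcal F_0]-\mathbb Ew$$
has a solution $h$ on its nodes. The norms $e^{h_t}f_t$ satisfy (2) with $\mu=\mathbb Ew$, which proves the first claim.

For the second claim, condition on $\mathcal F_0$ and put $g=f_L\circ B_{0,L}$. Iterating (2) gives $\mathbb E[\log g(x)\mid\mathcal F_0]\le L\mu+\log f_0(x)$. By John's theorem, we may choose coordinates with $|x|\le f_0(x)\le\sqrt n|x|$. A supporting functional of the seminorm $g$, at its maximum on the unit sphere, gives a vector $v$ with
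$$g(x)\ge|\langle v,x\rangle|\quad\forall x,\qquad |v|\ge\|B_{0,L}\|_{f_0\to f_L}.$$
Averaging over the unit sphere proves (5), with $c_n=\frac12\log n-\int\log|x_1|\,dx$. ∎

The next proof is a finite-memory version of the barycenter construction of [7].

**Theorem 1 (Convergence).** *For arbitrary, possibly singular, matrices and every $R\geq 1$,*
$$\lambda\le\lambda_{\mathcal N}(R)\le\lambda_{\mathcal Q}(R)\le\beta(R)\le\frac{\mathbb E\log\|B_{0,R+1}\|}{R+1}.$$
*In particular, $\lambda_{\mathcal Q}(R)\to\lambda$.*

*Proof.* The first inequality follows from (5) as $L\to\infty$, so only the last one remains. For $\delta>0$, define
$$X_0(t)=I,\qquad X_{k+1}(t)=B_tX_k(t-1)B_t^\top+\delta I.$$
Then $X(t)=\mathfrak m(X_0(t),\dots,X_R(t))$ has memory $R$. For $k<R$, the norm of $B_1$ from $X_k(0)$ to $X_{k+1}(1)$ is at most $1$. From $X_R(0)$ to $X_0(1)$, it is at most $\|X_{R+1}(1)\|^{1/2}$. By (4) and the symmetry of $\mathfrak m$,
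$$\beta(R)\le\frac{\mathbb E\log\|X_{R+1}(1)\|}{2(R+1)}.$$
Finally, $X_{R+1}(1)\to B_{-R,1}B_{-R,1}^\top$ as $\delta\to0$. ∎

## 4 Rate of Convergence: the Dichotomy

Throughout this section we also impose the following.

**Assumption 2.** All the matrices $A_e$ are invertible.

For whichever system is under consideration, put $\gamma=\max_e\log\max(\|A_e\|,\|A_e^{-1}\|)$.

### 4.1 The Reduced Form

A *change of coordinates* replaces the matrix of each edge $e$ from $a$ to $b$ by $T_b^{-1}A_eT_a$, with invertible $T_a$. It preserves $\lambda$, $\lambda_{\mathcal Q}$, $\lambda_{\mathcal N}$, $\beta$ and the spectral radii along closed paths.

Fix a node $o$, and let $\Gamma$ be the semigroup of products along closed paths at $o$. We call the system strongly irreducible if $\Gamma$ is. Let $H$ be the Zariski closure of $\Gamma$ in $GL_n(\mathbb R)$. Its Zariski identity component $H^\circ$ is a normal subgroup of finite index. Take $T_o=I$, and let $T_a$ be the product along a path from $o$ to $a$. After this change of coordinates, every $A_e$ lies in $H$, as one sees by appending a return path to $o$.

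Let $\widehat{\mathcal G}$ be the graph with nodes $S\times H/H^\circ$ in which each edge $e$ from $a$ to $b$ lifts to the edges $(a,z)\to(b,A_ez)$, with the same probability and matrix. It is strongly connected, because $\Gamma$ meets every component of $H$. Its stationary law is uniform on the lifts of each path. The products along closed paths at $(o,H^\circ)$ form $\Gamma\cap H^\circ$, which is Zariski dense in $H^\circ$. A second change of coordinates therefore puts all edge matrices of $\widehat{\mathcal G}$ in $H^\circ$. A composition series of $\mathbb R^n$ under $H^\circ$ then makes them block upper triangular.

**Definition 2 (Dominant blocks).** The diagonal blocks $(A_e^j)$ so obtained, viewed as systems on $\widehat{\mathcal G}$, are the *blocks* of the system. A block is *dominant* if its top exponent equals $\lambda$. We denote by $J$ the set of dominant blocks.

Every block is strongly irreducible, since a connected group that permutes finitely many subspaces fixes each of them. The Lyapunov spectrum of a block triangular system is the union of the spectra of its diagonal blocks (see [11], applied to exterior powers). Hence $J\ne\emptyset$, and $|J|=1$ if the top exponent is simple. A strongly irreducible system has only one block, since the $H$-orbit of an $H^\circ$-invariant subspace is finite.

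**Lemma 2.** *Let $\beta^{\rm diag}$ refer to the system $\bigoplus_jA_e^j$ on $\widehat{\mathcal G}$. Then $\beta(R)\le\beta^{\rm diag}(R)$.*

*Proof.* Conjugation by block scalar matrices makes the off-diagonal blocks arbitrarily small. For fixed norms, $\mathbb E\log\|B_1\|_{f_0\to f_1}$ is continuous in the matrices. So the triangular system on $\widehat{\mathcal G}$ has value at most $\beta^{\rm diag}(R)$.

Now undo the coordinate changes made on $\widehat{\mathcal G}$. Given quadratic norms on $\widehat{\mathcal G}_R$, assign to each node of $\mathcal G_R$ the geometric mean of the norms at its lifts. The lifts of an edge of $\mathcal G_R$ match the lifts of its two endpoints bijectively. By (4), this assignment does not increase the expected logarithmic operator norm. ∎

In the rest of this section, all walks and paths are on $\widehat{\mathcal G}$, and each block is written in a basis given by (F3).

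### 4.2 Norms Adapted to a Single Block

Fix a block, of size $d$ and top exponent $\lambda'$, and omit its index. Its edge matrices lie in a group $H'$ as in Section 2.2. For $T\in H'$, the matrices $(T^\top T)^k/\|T\|^{2k}$ converge to a projection, whose rank must be at least $m$. Therefore
$$s_1(T)=\dots=s_m(T).\tag{6}$$
This is the conformality that underlies [10, 12, 14]. Define
$$r(T)=\frac{s_{m+1}(T)}{s_1(T)}\quad(r=0\text{ if }m=d),\qquad Y(T)=\frac{TT^\top}{\|T\|_F^2}.$$
The estimates below are of a classical kind [5, 8]. We prove them in the form needed for stochastic graphs.

**Lemma 3.** *The following hold.*

**(a)** *For each $\varepsilon>0$, the probability that $\big|\log\|B_{0,k}\|-k\lambda'\big|>\varepsilon k$ is exponentially small in $k$.*

**(b)** *We have $\mathbb E\,r(B_{0,k})\le Ce^{-ck}$ and, for $\ell\le k$,*
$$\mathbb E\|Y(B_{-k,0})-Y(B_{-\ell,0})\|\le Ce^{-c\ell},\tag{7}$$
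$$\mathbb E\|Y(B_{0,k}^\top)-Y(B_{0,\ell}^\top)\|\le Ce^{-c\ell}.\tag{8}$$

**(c)** *For all $a$, $k$, $s>0$ and unit vectors $x$, we have $\mathbb P_a(|B_{0,k}x|\le e^{-s}\|B_{0,k}\|)\le Ce^{-cs}$.*

*Proof.* (a) We claim that there is $k_0$ with $\mathbb E_a\log|B_{0,k_0}x|\ge k_0(\lambda'-\varepsilon/2)$ for all $a$ and all unit $x$. Otherwise, choose a violating pair $(a,x)$ for each $k_0$, and average the laws of $(a_t,[B_{0,t}x])$ over $t<k_0$. A limit point is a stationary measure on nodes and directions whose mean logarithmic expansion is at most $\lambda'-\varepsilon/2$. By stationarity, (F1) and bounded convergence, that mean equals $\lambda'$, a contradiction.

Cut the walk into pieces of length $k_0$. By Azuma's inequality, $\log|B_{0,k}x|\ge k(\lambda'-\varepsilon)$ outside an event of exponentially small probability, uniformly in $a$ and $x$.

Let $\sigma_i$ be the sum of the $i$ largest exponents. For large $k_0$, we have $\mathbb E_a\log\|\wedge^iB_{0,k_0}\|\le k_0(\sigma_i+\varepsilon/2)$ for all $a$. Submultiplicativity and Azuma's inequality give $\log\|\wedge^iB_{0,k}\|\le k(\sigma_i+\varepsilon)$ outside an event of exponentially small probability. The case $i=1$ completes (a).

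(b) If $m=d$, then $r=0$ and $Y=I/d$. Otherwise, $\|\wedge^{m+1}T\|=r(T)\|T\|^{m+1}$ by (6), and $\sigma_{m+1}<(m+1)\lambda'$ by (F2). The preceding estimates then bound $\mathbb E\,r(B_{0,k})$.

Let $\Pi(T)$ be the orthogonal projection onto the first $m$ left singular vectors of $T$. By (6), $Y(T)=\Pi(T)/m+O(r(T))$. Let $A$ be an edge matrix or its transpose. A unit vector in the range of $\Pi(TA)$ has the form $TAv$ with $|v|=1/\|TA\|$. Its distance from the range of $\Pi(T)$ is at most $s_{m+1}(T)\|A\|/\|TA\|\le Cr(T)$. The two projections have equal rank, and $r(TA)\le Cr(T)$, so
$$\|Y(TA)-Y(T)\|\le Cr(T).$$
Telescoping gives (7) and (8).

(c) Put $\Delta_k=\log(\|B_{0,k}\|_F/|B_{0,k}x|)$, so that $e^{-2\Delta_k}=x^\top Y(B_{0,k}^\top)x$. Fix $\varepsilon<c/2$, with $c$ as in (8), and let $\ell\le k$. By the proof of (a), by (8) and by Markov's inequality, both
$$\Delta_\ell\le\varepsilon\ell\qquad\text{and}\qquad|e^{-2\Delta_k}-e^{-2\Delta_\ell}|\le\tfrac12e^{-2\varepsilon\ell}$$
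hold outside an event of probability exponentially small in $\ell$. Together they imply $\Delta_k\le\varepsilon\ell+1$. Since $\Delta_k\le C(k+1)$ always, (c) follows. ∎

Put $Y_k(t)=Y(B_{t-k,t})$. By (7), this converges almost surely to an $\mathcal F_t$-measurable matrix $Y_\infty(t)$. For $0\le k\le\infty$, define
$$\varphi_k(t)=\tfrac12\log\operatorname{tr}\big(B_tY_k(t-1)B_t^\top\big),\qquad\varphi=\varphi_\infty.$$
Then
$$|\varphi_k|\le\gamma,\qquad\mathbb E|\varphi_k-\varphi|\le Ce^{-ck},\qquad B_tY_k(t-1)B_t^\top=e^{2\varphi_k(t)}Y_{k+1}(t).\tag{9}$$

The limit $Y_\infty$ describes an invariant ellipsoid, but it may be degenerate and may need infinite memory. The next lemma removes both defects at an exponentially small cost. It uses a weighted sum in the spirit of Pesin's Lyapunov norms.

**Lemma 4.** *For any invertible system satisfying (7), there is a quadratic norm $f$ with memory $R$ such that*
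$$\log\|B_1\|_{f_0\to f_1}\le\varphi(1)+\zeta,\qquad\zeta\ge0,\quad\mathbb E\zeta\le Ce^{-cR}.$$

*Proof.* The relations (9) use only (7). Let $c_0$ be the rate in (7), and choose $0<\alpha\le\frac12$ with $4\gamma\alpha\le c_0/4$. Put
$$K=\lfloor\alpha R\rfloor,\qquad w_k=e^{4\gamma\min(k,K)},\qquad W=e^{c_0R/2},$$
and take
$$X(t)=\sum_{k=0}^{R-1}w_kY_k(t)+WY_R(t).$$
This has memory $R$, and $X(t)\succeq Y_0(t)=I/d$. Let
$$\eta=\sum_{k=K}^R|\varphi_k(1)-\varphi(1)|,\qquad\delta=\|Y_{R+1}(1)-Y_R(1)\|.$$
For every $k<R$ we have $w_ke^{2\varphi_k(1)}\le w_{k+1}e^{2\varphi(1)+2\eta}$. For $k<K$ this follows from $|\varphi_k-\varphi|\le2\gamma$, and for $k\ge K$ from the definition of $\eta$. Hence, by (9),
$$\begin{aligned}B_1X(0)B_1^\top&\preceq e^{2\varphi(1)+2\eta}\Big(\sum_{k=1}^Rw_kY_k(1)+WY_{R+1}(1)\Big)\\&\preceq e^{2\varphi(1)+2\eta}\big(X(1)+w_RY_R(1)+W\delta I\big)\\&\preceq e^{2\varphi(1)+2\eta}\big(1+w_R/W+dW\delta\big)X(1).\end{aligned}$$
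Take $\zeta=\eta+w_R/W+dW\delta$. The three terms have expectations $O(e^{-c_0\alpha R})$, $O(e^{-c_0R/4})$ and $O(e^{-c_0R/2})$. ∎

To compare different blocks, we use Gordin's martingale decomposition [13].

**Lemma 5.** *For each block, there are bounded stationary adapted processes $u$ and $\chi$, with $\mathbb E[\chi(t)\mid\mathcal F_{t-1}]=0$, such that*
$$\varphi(t)=\lambda'+\chi(t)+u(t-1)-u(t),\tag{10}$$
$$\mathbb E\Big|\log\|B_{0,N}\|-N\lambda'-\sum_{t=1}^N\chi(t)\Big|\le C,\qquad\forall N.\tag{11}$$
*Moreover, there is a function $u_{[R]}$ of the last $R$ edges with $\mathbb E|u-u_{[R]}|\le Ce^{-cR}$.*

*Proof.* We have $\sum_{t=1}^N\varphi_{t-1}(t)=\log(\|B_{0,N}\|_F/\sqrt d)$. By (9), $\log\|B_{0,N}\|-\sum_{t=1}^N\varphi(t)$ is therefore bounded in $L^1$. In particular, $\mathbb E\varphi=\lambda'$.

Let $\psi_k$ be $\varphi_k-\varphi_{k-1}$ minus its mean, where $\varphi_{-1}=0$. Then $\varphi-\lambda'=\sum_{k\ge0}\psi_k$ and $\|\psi_k\|_{L^2}\le Ce^{-ck}$. Also, $\psi_k(t)$ depends only on $e_{t-k},\dots,e_t$. Solve the Poisson equation $(v_k-Pv_k)(a)=\mathbb E_a\psi_k(k+1)$ with $\|v_k\|_\infty\le C\|\psi_k\|_{L^2}$, and put
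$$u_k(0)=v_k(a_0)+\sum_{t=1}^k\mathbb E[\psi_k(t)\mid\mathcal F_0].$$
This depends on the last $\max(k,1)$ edges, has $L^2$ norm at most $C(k+1)e^{-ck}$, and satisfies $\mathbb E[\psi_k(1)+u_k(1)\mid\mathcal F_0]=u_k(0)$. Set $u=\sum_ku_k$ and $u_{[R]}=\sum_{k\le R}u_k$, and define $\chi$ by (10). This proves everything except boundedness.

By (9),
$$\sum_{t=1}^N\varphi(t)=\log\|B_{0,N}Y_\infty(0)^{1/2}\|_F.\tag{12}$$
This lies between $\log(|B_{0,N}x|/\sqrt d)$ and $\log\|B_{0,N}\|$, where $x$ is a unit top eigenvector of $Y_\infty(0)$. By (11), $\mathbb E_a\log\|B_{0,N}\|=N\lambda'+O(1)$ for each $a$. By Lemma 3(c), the expectation of (12) given $\mathcal F_0$ is thus $N\lambda'+O(1)$, uniformly. By (10), this means that
$$|u(0)-\mathbb E[u(N)\mid\mathcal F_0]|\le C.$$
Averaging over $N$ and using the $L^1$ ergodic theorem gives $|u(0)-\mathbb Eu|\le C$. Hence $u$ and $\chi$ are bounded. ∎

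We now restore the block indices. By the central limit theorem for stationary ergodic martingale differences [6], and by (11),
$$\Big(\frac{\log\|B^j_{0,N}\|-N\lambda}{\sqrt N}\Big)_{j\in J}\ \longrightarrow\ (Z_j)_{j\in J}\quad\text{in law},\tag{13}$$
where $Z$ is centered Gaussian with covariance $\mathbb E\chi^i(1)\chi^j(1)$. The normalized martingales are bounded in $L^2$, and the normalized remainders tend to zero in $L^1$. So the expectations of the maxima in (13) converge as well.

**Definition 3.** The *fluctuation constant* of the system is $\kappa=\mathbb E\max_{j\in J}Z_j$.

Since $Z$ is centered, $\kappa\ge0$. Equality holds exactly when all the $Z_j$ coincide almost surely, that is, when all the $\chi^j$, $j\in J$, coincide.

### 4.3 Lower Bounds from Closed Paths

Along a periodic signal, a norm with finite memory is itself periodic, so it cannot hide the growth of the spectral radius. On the other hand, memory $R$ can hardly distinguish the walk from a random periodic signal of slightly larger period. We now make this precise.

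Let $\tau$ be the period of $\widehat{\mathcal G}$, and let $N$ be a large multiple of $\tau$. On the closed paths of length $N$, consider the rotation invariant probability measure
$$\pi_N(q)=p(q)/\operatorname{tr}P^N.$$
A given initial segment $w$, of length $k$ from $a$ to $b$, has probability $p(w)(P^{N-k})_{ba}/\operatorname{tr}P^N$. By the Perron–Frobenius theorem, $(P^{N-k})_{ba}=\tau\xi(a)+O(e^{-c(N-k)})$ and $\operatorname{tr}P^N=\tau+O(e^{-cN})$. Therefore every cyclic segment of length $k\le N$ has density
$$1+O(e^{-c(N-k)})\tag{14}$$
with respect to the stationary law. In particular, this density is uniformly bounded.

**Lemma 6.** *If $L\geq1$ and $N\ge R+2L$, then*
$$\lambda_{\mathcal N}(R)\ge\frac1N\,\mathbb E_{\pi_N}\log\rho(A(q))-\frac{c_n}L-Ce^{-cL}.$$

*Proof.* Take norms satisfying (2), and pull them back to $\widehat{\mathcal G}_R$. We may suppose that $\mu\le C$. The variable $h=\log\|B_{0,L}\|_{f_0\to f_L}$ depends on $R+L$ consecutive edges, and $\mathbb Eh\le L\mu+c_n$ by (5).

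Rescale the norms so that their unit balls have equal volume. By stationarity, this leaves $\mathbb Eh$ unchanged. It also ensures that $h\ge\frac1n\log|\det B_{0,L}|\ge-\gamma L$. Applying (14) to the nonnegative variable $h+\gamma L$ gives
$$\mathbb E_{\pi_N}h\le L\mu+c_n+CLe^{-cL}.$$

Extend $q$ periodically, and split $L$ periods into $N$ pieces of length $L$. The initial and final norms coincide, so $L\log\rho(A(q))$ is at most the sum of the $N$ corresponding values of $h$. By rotation invariance, $L\,\mathbb E_{\pi_N}\log\rho(A(q))\le N\,\mathbb E_{\pi_N}h$. ∎

For i.i.d. products, comparisons between spectral radius and norm are known [3, 4, 5]. For Markov products they can fail [4]. The usual transversality argument does work along the closed paths of $\widehat{\mathcal G}$.

**Lemma 7.** *For every nonempty $J'\subset J$,*
$$\mathbb E_{\pi_N}\max_{j\in J'}\log\rho(A^j(q))=N\lambda+\sqrt N\,\mathbb E\max_{j\in J'}Z_j+o(\sqrt N).$$

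*Proof.* Deleting the last $\lceil N^{1/4}\rceil$ edges changes logarithmic norms by $O(N^{1/4})$. By (13) and (14), the formula therefore holds with $\|\cdot\|$ in place of $\rho$. It remains to prove, for one block and $T=A^j(q)$, that
$$\mathbb E_{\pi_N}\log\big(\|T\|/\rho(T)\big)=O(N^{1/4}).\tag{15}$$

Let $T_-$ and $T_+$ be the products along the first and last $\lfloor N/2\rfloor$ edges, and let $s=N^{1/4}$. Outside an event of $\pi_N$-probability $Ce^{-cs}$, we have
$$r(T)+\|Y(T)-Y(T_+)\|+\|Y(T^\top)-Y(T_-^\top)\|\le e^{-cN},\qquad\|T_-T_+\|\ge e^{-s}\|T_-\|\|T_+\|.$$
The first bound follows from Lemma 3(b) and (14). For the second, rotate the path so that it starts with its last $\lfloor N/2\rfloor$ edges, use (14), and apply Lemma 3(c) to a top left singular vector of $T_+$.

When both bounds hold and $N$ is large,
$$\frac{\|T^2\|_F^2}{\|T\|_F^4}=\operatorname{tr}\big(Y(T^\top)Y(T)\big)\ge\frac{\|T_-T_+\|_F^2}{\|T_-\|_F^2\|T_+\|_F^2}-Ce^{-cN}\ge ce^{-2s}.$$
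By (6), the matrix $D=\wedge^mT/\|T\|^m$ is within $r(T)$ of a matrix $yz^\top$ with unit vectors $y,z$. So both $|\operatorname{tr}D|$ and $\|D^2\|$ equal $|\langle y,z\rangle|+O(r(T))$. Also $\|D^2\|=(\|T^2\|/\|T\|^2)^m$, again by (6). Thus
$$\big(\rho(T)/\|T\|\big)^m\ge\rho(D)\ge c|\operatorname{tr}D|\ge ce^{-ms}.$$
On the exceptional event, we use $\log(\|T\|/\rho(T))\le2\gamma N$. This proves (15). ∎

### 4.4 The Main Result

**Theorem 2 (Dichotomy for the path lift).** *Consider a system satisfying Assumptions 1 and 2, and any template $\mathcal V$ with $\mathcal Q\subset\mathcal V\subset\mathcal N$.*

**(i)** *Suppose that $\rho(A^i(q))=\rho(A^j(q))$ for all dominant blocks $i,j$ and all closed paths $q$ of $\widehat{\mathcal G}$. Then $\kappa=0$, and there are $C,c>0$ such that*
$$0\le\lambda_{\mathcal V}(R)-\lambda\le Ce^{-cR},\qquad\forall R\ge1.$$

**(ii)** *Otherwise, $\kappa>0$ and*
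$$\lim_{R\to\infty}\sqrt R\,\big(\lambda_{\mathcal V}(R)-\lambda\big)=\kappa.$$

*In particular, (i) applies if the system is strongly irreducible or its top exponent is simple.*

*Proof.* **Step 1: the condition in (i) is equivalent to $\kappa=0$.** If the condition holds, compare Lemma 7 for $J'=J$ and for a singleton. This gives $\kappa=0$.

Conversely, let $\kappa=0$ and $i,j\in J$. Then $\chi^i=\chi^j$, so Lemma 5 gives
$$\Big|\sum_{t=1}^N\big(\varphi^i(t)-\varphi^j(t)\big)\Big|\le C\quad\text{almost surely, for all }N.\tag{16}$$
Put $\bar Y_a=\mathbb E_aY^i_\infty(0)$. By (9), $\bar Y_b\succeq cA^i_e\bar Y_a(A^i_e)^\top$ for every edge $e$ from $a$ to $b$. The ranges of the $\bar Y_a$ thus form a nonzero invariant family of subspaces. By irreducibility, every $\bar Y_a$ is positive definite.

Let $q$ be a closed path at $a$. Let $v$ be a unit complex left eigenvector of $A^i(q)$ for an eigenvalue of maximal modulus. For some $\delta>0$, the event $\{a_0=a,\ v^*Y^i_\infty(0)v\ge\delta^2\}$ has positive probability. For every $k$, the walk then runs $k$ times through $q$ with positive conditional probability. In that case, (12) and (16) give
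$$\delta\,\rho(A^i(q))^k\le e^C\|A^j(q)^k\|.$$
Letting $k\to\infty$ yields $\rho(A^i(q))\le\rho(A^j(q))$. Equality follows by symmetry.

**Step 2: $\lambda_{\mathcal V}(R)=\lambda+(\kappa+o(1))/\sqrt R$.** By Theorem 1 and Lemma 2,
$$\lambda_{\mathcal V}(R)\le\beta^{\rm diag}(R)\le\frac1{R+1}\,\mathbb E\max_j\log\|B^j_{0,R+1}\|.$$
By Lemma 3(a), omitting the nondominant blocks changes the expectation by $o(1)$. The upper bound now follows from (13).

For the lower bound, take $L=\lceil R^{3/4}\rceil$, and let $N$ be the least multiple of $\tau$ with $N\ge R+2L$. Since $\rho(A(q))\ge\max_{j\in J}\rho(A^j(q))$, Lemmas 6 and 7 give
$$\lambda_{\mathcal V}(R)\ge\lambda_{\mathcal N}(R)\ge\lambda+\frac{\kappa+o(1)}{\sqrt N}-O(R^{-3/4}).$$
Since $N/R\to1$, this proves the claim, and hence (ii).

**Step 3: exponential convergence when $\kappa=0$.** Fix $i\in J$, and enlarge block $i$ by taking its direct sum with all the nondominant blocks. For $T=T^i\oplus T'$ we have
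$$\|Y(T)-Y(T^i)\oplus0\|\le\min\big(1,\|T'\|_F^2/\|T^i\|_F^2\big).$$
For products of length $k$, the right side has exponentially small expectation by Lemma 3(a). So the enlarged block satisfies (7), with limit $Y^i_\infty\oplus0$ and the same function $\varphi^i$.

The block diagonal system is now a direct sum indexed by $J$. Apply Lemma 4 to each summand, obtaining norms $f^j$ and errors $\zeta^j$. Define
$$f_t(x)^2=\sum_{j\in J}e^{2u^j_{[R]}(t)}f^j_t(x^j)^2.$$
This is a quadratic norm with memory $R$. All the $\chi^j$ equal one process $\chi$, so (10) gives
$$\begin{aligned}\log\|B_1\|_{f_0\to f_1}&\le\max_{j\in J}\big(\varphi^j(1)+u^j_{[R]}(1)-u^j_{[R]}(0)+\zeta^j\big)\\&\le\lambda+\chi(1)+\sum_{j\in J}\Big(\zeta^j+\sum_{t=0}^1|u^j(t)-u^j_{[R]}(t)|\Big).\end{aligned}$$
Taking expectations yields $\beta^{\rm diag}(R)\le\lambda+Ce^{-cR}$. Theorem 1 and Lemma 2 now give (i). The last assertion holds because $|J|=1$ in both situations. ∎

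**Remark 1.** The least memory that achieves accuracy $\varepsilon$ is $O(\log(1/\varepsilon))$ in case (i), and $(\kappa^2+o(1))/\varepsilon^2$ in case (ii). Convexity enters the lower bound through (5). It cannot be dropped, since arbitrary continuous, positive definite, homogeneous functions give the exact value with no lift at all [9, Proposition 2].

## 5 Examples

**Example 1 (The slow case).** Consider one node with two loops, as in Kifer's example [17]:
$$A_1=\begin{bmatrix}2&0\\0&1/2\end{bmatrix},\qquad A_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},$$
with probabilities $p\in(0,1)$ and $1-p$. The cover records the parity of the number of occurrences of $A_2$. There are two scalar blocks, both with exponent $\lambda=0$. Along the loop $A_1$ their spectral radii are $2$ and $1/2$, so case (ii) holds for every $p$.

The logarithmic increments of the two blocks are opposite. In units of $(\log2)^2$, they have variance $p$, and covariance $p^2(2p-1)^{k-1}$ at lag $k\ge1$. The asymptotic variance is thus $(\log 2)^2p/(1-p)$, and
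$$\kappa=\mathbb E|Z_1|=\log2\,\sqrt{\frac{2p}{\pi(1-p)}}.$$
The system $\{e^{-\varepsilon}A_1,e^{-\varepsilon}A_2\}$ is almost surely stable. The smallest path lift that certifies this with norms has $2^{(\kappa^2+o(1))/\varepsilon^2}$ nodes as $\varepsilon\to0$.

The path lift of degree $K-1$ and the $K$-step lift are both built from the paths of length $K$. Nevertheless, their accuracy can be very different.

**Proposition 1.** *Consider a strongly irreducible system of invertible nonnegative $2\times2$ matrices, in which some path has an entrywise positive product. Then $\lambda_{\mathcal Q}(R)-\lambda\le Ce^{-cR}$, whereas for all large $K$,*
$$c/K\le\lambda^{\rm step}_{\mathcal N}(K)-\lambda\le C/K.$$

*Proof.* The first claim is Theorem 2(i), and the upper bound on the step lift follows from (11). We prove the lower bound.

Identify nonnegative directions with nonnegative vectors of unit $\ell^1$ norm. Choose a stationary measure on nodes and nonnegative directions, with conditional laws $\nu_a$. By Birkhoff's contraction theorem, the angles of the cones $B_{0,K}\mathbb R^2_+$ and $B_{0,K}^\top\mathbb R^2_+$ tend to zero almost surely. The latter cones are nested, so they shrink to a direction $v$. Both the $\nu_a$ and the laws of $v$ under $\mathbb P_a$ are nonatomic. Indeed, atoms of maximal mass (or, for $v$, their orthogonal lines) would form a finite invariant family of lines.

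Suppose that, along a subsequence, some norms satisfy (3) with $K\mu=K\lambda+o(1)$. Given $a_0$, draw $\hat x,\hat y$ from $\nu_{a_0}$, independently of each other and of the future. Rescale them to vectors $x,y$ with $f_{a_0}(x)=f_{a_0}(y)=1$, and put $g=f_{a_K}\circ B_{0,K}$. By stationarity and (F1), $\mathbb E\log g(x)=\mathbb E\log g(y)=K\lambda$. Define
$$\Psi_K=\int_0^1\log g(tx+(1-t)y)\,dt-\tfrac12\log\big(g(x)g(y)\big).$$
The convexity of $f_{a_0}$ and (3) give $\mathbb E\Psi_K\le o(1)$. Integrating the logarithm of $g(tx+(1-t)y)\ge|tg(x)-(1-t)g(y)|$ gives $\Psi_K\ge-1$.

A norm whose maximum on the $\ell^1$ sphere is $1$ is $1$-Lipschitz for $\ell^1$, and it dominates $|\langle z,\cdot\rangle|$ for some $z$ with $|z|_\infty=1$. Given $a_K$, the direction of $B_{0,K}x$ has the nonatomic law $\nu_{a_K}$. So the values of such norms at that direction are bounded away from zero in probability, uniformly in the norm. It follows that $f_{a_K}(w)/|w|_1$ is constant on the shrinking cone $B_{0,K}\mathbb R^2_+$, up to a factor that tends to $1$ in probability. Hence $\Psi_K-\Phi(s_K)\to0$ in probability, where
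$$s_K=\log\frac{|B_{0,K}x|_1}{|B_{0,K}y|_1},\qquad\Phi(s)=\int_0^1\log\big(te^{s/2}+(1-t)e^{-s/2}\big)\,dt.$$

The function $\Phi$ is convex and nonnegative, and it vanishes only at $0$. The negative part of $\Psi_K$ therefore tends to zero in $L^1$. Since $\mathbb E\Psi_K\le o(1)$, so does its positive part. Thus $s_K\to0$ in probability. However, almost surely,
$$s_K=\log\frac{\langle v,\hat x\rangle}{\langle v,\hat y\rangle}+\log\frac{f_{a_0}(\hat y)}{f_{a_0}(\hat x)}+o(1).$$
So $\langle v,\hat x\rangle/\langle v,\hat y\rangle$ is a function of $(a_0,\hat x,\hat y)$. This is impossible, because $\hat x\ne\hat y$ almost surely and $v$ is conditionally nonatomic. ∎

**Example 2 (The system of [9]).** Let
$$A_1=\begin{bmatrix}0.5&1\\0&0.5\end{bmatrix},\qquad A_2=\begin{bmatrix}1&0\\0.1&1\end{bmatrix},\qquad P=\begin{bmatrix}1/3&2/3\\1/4&3/4\end{bmatrix},$$
where the edges entering node $i$ carry $A_i$. Both $A_1$ and the positive matrix $A_1A_2$ are products along closed paths at the first node. The horizontal axis is the only line with a finite orbit under $A_1$, and $A_1A_2$ moves it. So Proposition 1 applies. On this system, the quadratic path lift converges exponentially, while no choice of norms improves the order $1/K$ of the step lift.

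**Example 3 (Singular matrices).** Consider one node with two loops of probability $1/2$. Let $A_1=\operatorname{diag}(1,0)$, and let $A_2$ be the rotation by an angle $\theta$. *For every positive sequence $\varepsilon_R\to0$, there is $\theta$ such that $e^\lambda=0$, but $e^{\lambda_{\mathcal N}(R)}>\varepsilon_R$ for infinitely many $R$.*

On a one-node graph, $\pi_N$ is exactly the stationary law. The proof of Lemma 6 then needs neither the rescaling nor invertibility, and it applies with $L=R$ and $N=2R$, without the last error term. The spectral radius of a cyclic word is the product of $|\cos k\theta|$ over the gaps of length $k$ between consecutive occurrences of $A_1$. The expected number of gaps of length $k$ is at most $N2^{-k}$. Hence
$$e^{\lambda_{\mathcal N}(R)}\ge b_R(\theta):=e^{-c_2}\prod_{k<2R}|\cos k\theta|^{2^{-k}}.$$

The functions $b_R$ are continuous. Integrating their logarithms shows that $\inf_Rb_R(\theta)>0$ for almost every $\theta$. So the angles with $b_R(\theta)>\varepsilon_R$ infinitely often form a dense $G_\delta$ set.

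On the other hand, $e^\lambda$ is an infimum of continuous functions of $\theta$, and it vanishes whenever $\cos k\theta=0$ for some $k$. Its zero set is therefore also a dense $G_\delta$. By Baire's theorem, the two sets intersect.

## 6 Conclusion

On a strongly connected stochastic graph, the path lift with quadratic norms is asymptotically exact. For invertible matrices it converges exponentially, unless two dominant blocks have different spectral radii along some closed path of the cover. A single such path forces the error $(\kappa+o(1))/\sqrt R$, even when all norms are allowed.

These results concern the optimal values of the hierarchy. We have not studied the cost of finding optimal norms, and the constants in the exponential case depend on the system. The optimal exponential rate also remains to be determined.

## References

[1] A. A. Ahmadi, R. M. Jungers, P. A. Parrilo and M. Roozbehani, "Joint spectral radius and path-complete graph Lyapunov functions," *SIAM J. Control Optim.*, vol. 52, 2014.

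[2] T. Ando, C.-K. Li and R. Mathias, "Geometric means," *Linear Algebra Appl.*, vol. 385, 2004.

[3] R. Aoun, "The central limit theorem for eigenvalues," arXiv:1902.09202.

[4] R. Aoun and C. Sert, "Law of large numbers for the spectral radius of random matrix products," arXiv:1908.07469.

[5] Y. Benoist and J.-F. Quint, *Random Walks on Reductive Groups*. Springer, 2016.

[6] P. Billingsley, "The Lindeberg–Lévy theorem for martingales," *Proc. Amer. Math. Soc.*, vol. 12, 1961.

[7] J. Bochi and A. Navas, "A geometric path from zero Lyapunov exponents to rotation cocycles," *Ergodic Theory Dynam. Systems*, vol. 35, 2015.

[8] P. Bougerol and J. Lacroix, *Products of Random Matrices with Applications to Schrödinger Operators*, Part A. Birkhäuser, 1985.

[9] M. Della Rossa and R. M. Jungers, "Almost sure stability of stochastic switched systems: Graph lifts-based approach," arXiv:2208.12022.

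[10] A. Eskin and C. Matheus, "Semisimplicity of the Lyapunov spectrum for irreducible cocycles," arXiv:1309.0160.

[11] H. Furstenberg and Y. Kifer, "Random matrix products and measures on projective spaces," *Israel J. Math.*, vol. 46, 1983.

[12] I. Ya. Goldsheid and G. A. Margulis, "Lyapunov indices of a product of random matrices," *Russian Math. Surveys*, vol. 44, 1989.

[13] M. I. Gordin, "The central limit theorem for stationary processes," *Soviet Math. Dokl.*, vol. 10, 1969.

[14] Y. Guivarc'h and A. Raugi, "Frontière de Furstenberg, propriétés de contraction et théorèmes de convergence," *Z. Wahrsch. Verw. Gebiete*, vol. 69, 1985.

[15] N. Jurga and I. Morris, "Effective estimates on the top Lyapunov exponent for random matrix products," arXiv:1901.10944.

[16] C. Kawan, "A convex optimization approach to the Lyapunov exponents," arXiv:2307.05400.

[17] Y. Kifer, "Perturbations of random matrix products," *Z. Wahrsch. Verw. Gebiete*, vol. 61, 1982.

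[18] J.-W. Lee and G. E. Dullerud, "Uniform stabilization of discrete-time switched and Markovian jump linear systems," *Automatica*, vol. 42, 2006.

[19] G. D. Mostow, "Self-adjoint groups," *Ann. of Math.*, vol. 62, 1955.

[20] M. Philippe, R. Essick, G. E. Dullerud and R. M. Jungers, "Stability of discrete-time switching systems with constrained switching sequences," *Automatica*, vol. 72, 2016.

[21] M. Pollicott, "Maximal Lyapunov exponents for random matrix products," *Invent. Math.*, vol. 181, 2010.

[22] V. Yu. Protasov and R. M. Jungers, "Lower and upper bounds for the largest Lyapunov exponent of matrices," *Linear Algebra Appl.*, vol. 438, 2013; see also arXiv:1201.3218.

[23] W. Schlag, "Regularity and convergence rates for the Lyapunov exponents of linear co-cycles," arXiv:1211.0648.
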